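# Sharp Depth Laws for Fixed, Relative and Switched Threshold Strategies in Backstepping Consensus Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the inter-event times of the fixed, relative and switched threshold strategies depend on the depth $L$ of a leader–follower network. We consider followers of order $n\ge2$ with bounded lumped uncertainties, under state-feedback backstepping with first-order filters, common gains and the standard tanh-compensated control laws. For every stable tuning and every uncertainty bound above an explicit level, we determine the worst-case minimum inter-event time up to constant factors. For $n=2$, the fixed threshold has a dwell time independent of the directed graph if and only if $2m_2k_1<1$, where $k_1$ is the first gain and $m_2$ the filter constant. The relative threshold, and the switched threshold that is relative at large inputs, never have one. When $2m_2k_1<1$, their worst-case minimum inter-event time has order $1/\ln^2L$, and their worst-case long-run event rate also diverges if the uncertainty bound exceeds the threshold offset. For $n\ge3$ and sufficiently fast filters, all three strategies have a graph-independent dwell time.

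## I. Introduction

Event-triggered control is used in multi-agent systems (MASs) to reduce the number of actuator updates. For backstepping designs, Xing et al. [1] introduced a fixed threshold, a relative threshold that grows with the input, and a strategy that switches between them. Wang et al. [2] carried these to consensus tracking with the filtered backstepping of [3]. Their switched strategy uses the relative threshold at large inputs, whereas [1] and [4] use it at small inputs.

The comparison in [2, Table I] shows that the relative threshold triggers least and the fixed threshold most. The table also contains a pattern that is not discussed there. Sorted by distance from the leader, the fixed-threshold counts are 296 at one hop, 358 and 364 at two hops, and 453 at three hops. The other two strategies show the same increase. Does this growth continue, and does the ranking survive in a deep network?

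Existing results do not decide these questions. The Zeno arguments in [1], [2], [4] use an unspecified bound on the closed-loop signals, and in a network such bounds grow with the depth. Explicit dwell times have been obtained with timers or dynamic triggering variables [5]–[7], which change the strategy. The work in [8] studies how the performance of event-triggered consensus scales with the number of stochastic single integrators, and [9] gives scaling laws for the inter-event times of a single homogeneous system. String stability theory [10], [11] concerns the growth of errors along a chain. To our knowledge, no sharp dependence on depth is known for the inter-event times of the three strategies.

We answer both questions for the controller of [2] with measured states, common gains, and bounded uncertainties treated as perturbations. Its observer and neural terms are omitted. Our contributions are as follows.

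- For every order and stable tuning, we give matching upper and lower bounds on the worst-case minimum inter-event time, provided the uncertainty bound exceeds an explicit level. The lower bounds on triggering are attained by trajectories of the actual triggers.
- For second-order followers with a fast filter, the fixed threshold has one dwell time for all directed graphs, although tracking errors and inputs grow without bound. The relative and switched strategies have none. For large enough uncertainties, the ranking of long-run counts is reversed on long paths.
- In that setting, the loss of dwell time affects every threshold that tends to infinity, under any last-step law that keeps the last backstepping error below a fixed level. The orientation of the switching gate therefore matters.

Section II states the model and the problem. Section III analyzes the strategies and proves the theorems. Section IV evaluates them at the gains of [2], and Section V concludes.

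## II. Preliminaries and Problem Formulation

### A. System Model

Follower $i\in\{1,\dots,N\}$ obeys
$$\dot x_{i,l}=x_{i,l+1}+d_{i,l}\quad(1\le l\le n),\qquad x_{i,n+1}=u_i,\qquad y_i=x_{i,1}.\tag{1}$$
Here $n\ge2$, and $d_{i,l}=f_{i,l}+\xi_{i,l}$ lumps the unknown nonlinearity and the external perturbation. The leader's signal is $y_r$.

**Assumption 1.** The $d_{i,l}$ are measurable with $|d_{i,l}|\le D$. Moreover, $|x_{i,l}(0)|$, $|y_r|$ and $|\dot y_r|$ are at most $R$.

We call such data *admissible*. Suppose that nonlinearities with $|f_{i,l}|\le F$ are given and that $|\xi_{i,l}|\le\Xi$. Then our guarantees apply with $D=\Xi+F$. Our adverse examples apply with $D=\Xi-F$, by setting $\xi=d-f$ along the trajectory.

### B. Directed Graph

Follower $i$ measures the weighted average
$$r_i=p_{i0}y_r+\sum_{j=1}^Np_{ij}y_j,\qquad p_{ij}\ge0,\qquad\sum_{j=0}^Np_{ij}=1.$$
This is the normalization by in-degree used in [2]. Every power of $P=[p_{ij}]_{i,j\ge1}$ has maximum row sum at most one.

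A graph has *depth at most $L$* if it is acyclic and each directed path contains at most $L$ followers. Then $P^L=0$. The value $L=\infty$ stands for all finite directed graphs, including those with cycles. The *path* of length $L$ has $N=L$ and $p_{i,i-1}=1$.

### C. Problem Formulation

**Problem 1.** For each strategy, determine the following quantities over all graphs of depth at most $L$, all followers and all admissible data:

- the infimum $\tau(L)$ of the inter-event times;
- the supremum $\nu(L)$ of the long-run rates $\limsup_{t\to\infty}t^{-1}\#\{\text{updates in }[0,t]\}$.

Thus $\tau(\infty)>0$ means that there is a graph-independent dwell time.

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $n$, $D$, $R$ and the design parameters. They never depend on the graph or on $L$. For a stable proper transfer function $H$, the symbol $\|H\|$ denotes its induced $L^\infty$ gain. If $H$ is strictly proper, this is the $L^1$ norm of its impulse response.

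**Lemma 1** (see [2]). For all real $x$ and $\mu>0$, we have $0\le|x|-x\tanh(x/\mu)\le0.2785\mu$.

**Lemma 2** (see [12], [13]).

(i) (Carlson–Beurling) If $\hat f,\hat f'\in L^2(\mathbb R)$, then $\|f\|_1^2\le C\|\hat f\|_2\|\hat f'\|_2$.

(ii) (van der Corput) Let $\psi$ be real and smooth with $|\psi''|\ge\kappa>0$ on an interval that supports a smooth function $\chi$. Then $|\int\chi e^{\mathrm i\psi}|\le C\kappa^{-1/2}\|\chi'\|_1$.

## III. Event-Triggered Controller Analysis

We drop the index $i$ when possible. With gains $k_l>0$ and filter constants $m_l>0$, the design is
$$\begin{aligned}&\text{Step }1:&&\alpha_2=-k_1(y-r),\\&\text{Step }l=2,\dots,n:&&m_l\dot{\bar\alpha}_l+\bar\alpha_l=\alpha_l,\qquad\bar\alpha_l(0)=\alpha_l(0),\\&&&z_l=x_l-\bar\alpha_l,\qquad\alpha_{l+1}=-k_lz_l+\dot{\bar\alpha}_l.\end{aligned}\tag{2}$$
Write $z=z_n$, $k=k_n$, $d=d_n$ and $\alpha=\alpha_{n+1}$. We call $a=\dot{\bar\alpha}_n$ the *demand*. The last step is the scalar loop
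$$\dot z=u-a+d,\qquad\alpha=a-kz,\qquad a(0)=0.\tag{3}$$
A strategy consists of a continuous control signal $w$ and a threshold function $\theta$. Starting with an update at time zero,
$$u(t)=w(t_s)\ \text{ on }[t_s,t_{s+1}),\qquad t_{s+1}=\inf\{t>t_s:|w(t)-u(t)|\ge\theta(u(t))\}.\tag{4}$$
Each later update changes $u$ by exactly $\pm\theta(u)$.

All three strategies will be shown to satisfy
$$z\dot z\le-kz^2+|z||d|+0.557\mu,\tag{5}$$
where $\mu>0$ is their smoothing parameter. Hence $|z|\le Z$ for a graph-independent constant $Z$. If $z(0)=0$ and $d=0$, then $|z|\le Z_0:=\sqrt{0.557\mu/k}$.

The states $x_1,\dots,x_{n-1},\bar\alpha_2,\dots,\bar\alpha_n$ form a linear system, which we call the *outer loop*. Its inputs are $r$, $d_1,\dots,d_{n-2}$ and $v=z+d_{n-1}$. The demand is a linear combination of its state and $r$.

**Assumption 2.** The outer loop is Hurwitz, and $D>Z_0$.

To compute its transfer functions, take zero initial state and $d_1=\dots=d_{n-2}=0$. Then
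$$x_l=s^{l-1}y\ \ (l<n),\qquad\bar\alpha_n=s^{n-1}y-v,\qquad(s+k_l)\bar\alpha_l=k_lx_l+\alpha_{l+1}\ \ (2\le l<n).$$
Put $R_n=1+m_ns$ and $R_l=(1+m_ls)(k_l+sR_{l+1})/(s+k_l)$. Backward substitution gives
$$y=T(r+Wv),\qquad T=\frac{k_1}{k_1+sR_2},\qquad W=\frac{\prod_{l=2}^n(1+m_ls)}{k_1\prod_{l=2}^{n-1}(s+k_l)}.\tag{6}$$
Here $T$ has relative degree $n$, and $W^{-1}$ is stable and strictly proper. If $v=0$, then $a=s^nTr$. For $q\in\{n,n+1\}$, define
$$\Gamma_q(L)=1+\sum_{j=2}^L\|s^qT^j\|.\tag{7}$$
Since $\|s^{n+1}T^{j+1}\|\le\|sT\|\,\|s^nT^j\|$, we have $\Gamma_{n+1}\le C\Gamma_n$.

**Lemma 3.** Suppose that Assumptions 1 and 2 and inequality (5) hold.

(i) On graphs of depth at most $L$, $|a_i|\le C\Gamma_n(L)$ and $|\dot a_i|\le C\Gamma_{n+1}(L)$.

(ii) There is $\delta>0$ with the following property. For any measurable $\varphi_2,\dots,\varphi_L$ bounded by $\delta$, there are admissible data on the path for which
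$$y_L=\sum_{j=2}^LT^j\varphi_j,\qquad a_L=\sum_{j=2}^Ls^nT^j\varphi_j.\tag{8}$$

*Proof.* (i) The initial state of each outer loop, and its inputs other than $r_i$, are uniformly bounded. Therefore $y_i-Tr_i$ and $h_i:=a_i-s^nTr_i$ are bounded by $C$, together with their derivatives. In vector form, $r=TPr+g$, where $g$ has the same two bounds. Iteration gives
$$a=h+\sum_{j=1}^Ls^nT^jP^{j-1}g.\tag{9}$$
For $L=\infty$ this is a Volterra series, which converges on bounded time intervals. The term $j=1$ is a stable proper filter applied to $g$, so it and its derivative are bounded. For $j\ge2$, the impulse response of $s^nT^j$ vanishes at zero, so the derivative of the term is $s^{n+1}T^jP^{j-1}g$. Both estimates follow from $\|P^{j-1}\|_\infty\le1$.

(ii) Take $y_r=0$, zero initial states and $\varphi_1=0$. Drive the outer loop of follower $i$ by $v_i=W^{-1}\varphi_{L+1-i}$. Then (6) gives (8).

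Each demand $a_i$ is now a prescribed bounded Lipschitz function. Solve (3)–(4) with this demand and $d=0$. The solution is global by Lemmas 4 and 5 below, which concern only the scalar loop. Set $d_{i,n-1}=v_i-z_i$, and let all other perturbations vanish. This defines a trajectory of the closed loop, and it is admissible for $\delta=(D-Z_0)/\|W^{-1}\|$. ∎

The estimates in (i) hold on the maximal interval of existence. The dwell-time bounds below then show that this interval is $[0,\infty)$ whenever the relevant $\Gamma_q(L)$ is finite.

### A. Fixed-threshold strategy

The control law is
$$w=\alpha-\bar\pi\tanh(\bar\pi z/\mu),\tag{10}$$
and $\theta=\pi<\bar\pi$ is constant. Everything that we prove for this strategy holds for any $\theta$ with $0<\inf\theta\le\sup\theta\le\bar\pi$.

**Lemma 4.** Inequality (5) holds, and $|\dot w-\dot a|\le C$. If $|\dot a|\le B$, every inter-event time is at least $c/(1+B)$.

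*Proof.* We have $\dot z=-kz-\bar\pi\tanh(\bar\pi z/\mu)+(u-w)+d$ with $|u-w|\le\bar\pi$. Lemma 1 gives (5), so $z$ and $\dot z$ are bounded. Differentiating (10) gives the bound on $\dot w-\dot a$. Between two updates, $w$ must move by at least $\inf\theta$. ∎

### B. Relative-threshold strategy

For $0<\Delta<1$, the control law is
$$w=-(1+\Delta)\big[\alpha\tanh(z\alpha/\mu)+\bar\pi\tanh(\bar\pi z/\mu)\big].\tag{11}$$
The threshold is $\theta(u)=\Delta|u|+\pi^*$ with $0<\pi^*<(1-\Delta)\bar\pi$. We use only that $\theta$ is even and that, for some $\pi_0<(1-\Delta)\bar\pi$,
$$\inf\theta>0,\qquad\theta(u)\le\Delta|u|+\pi_0,\qquad\theta(u)=\Delta|u|+\pi^*\ \text{ for large }|u|.\tag{12}$$

We first recall the argument of [1] for (5). If $z\ge0$, then $w\le0$, and $|u-w|\le\Delta|u|+\pi_0$ implies $u\le w/(1+\Delta)+\bar\pi$. By Lemma 1, $zu\le-|z\alpha|+0.557\mu$. The case $z\le0$ is symmetric. Since $\dot z=u-\alpha-kz+d$, inequality (5) follows.

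Consequently $|u|$ and $|\dot z|$ are at most $C(1+|a|)$. The partial derivatives of (11) in $\alpha$ and $z$ are $O(1)$ and $O(1+\alpha^2)$, respectively. Hence
$$|u|\le C(1+|a|),\qquad|\dot w|\le C(1+|\dot a|+|a|^3).\tag{13}$$
The threshold grows linearly with the input, but the bound on the speed of $w$ grows cubically. The next lemma shows that the resulting quadratic loss is real.

**Lemma 5.** Let $|\dot a|\le B$ with $B\ge1$. There is a constant $K$ such that the following statements hold.

(i) If $a(t)\ge K\sqrt B$, then $z(t)<0$ and $u(t)\ge c\,a(t)$. The symmetric statement holds for negative $a$.

(ii) $t_{s+1}-t_s\ge c/(a(t_s)^2+B^{3/2})$.

(iii) Suppose that $a(t_*)\ge A$ at some time $t_*$, that $a(t)\to0$ as $t\to\infty$, and that $B\le C_1A$. If $A$ is large, some inter-event time is at most $C/A^2$. Here "large" and $C$ may depend on $C_1$.

*Proof.* (i) Put $b=a(t)$ and $h=8Z/b$. For large $K$ we have $Bh\le b/4$, so $t>h$ because $a(0)=0$. On $[t-h,t]$, we have $a\ge3b/4$ and $b/2\le\alpha\le2b$.

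Let $\epsilon=(1-\Delta)\mu/(16(1+\Delta))$. Whenever $z\ge-\epsilon/b$, the law (11) gives $w\le(1-\Delta)b/4+C$. Then $u\le b/4+C$, and so $\dot z\le-b/4$. Since $|z|\le Z$, the error enters the region $z\le-\epsilon/b$ within time $h$ and does not leave it before $t$. Therefore
$$w(t)\ge\tfrac b2\tanh\tfrac{\epsilon}{2\mu},\qquad u(t)\ge\frac{w(t)-\pi_0}{1+\Delta}\ge cb.$$

(ii) Put $b=|a(t_s)|$. During the next $1/B$ time units, $|a|\le b+1$. By (13),
$$t_{s+1}-t_s\ge\min\Big\{\frac1B,\ \frac{c\,\theta(u(t_s))}{B+b^3}\Big\}.$$
If $b<K\sqrt B$, use $\inf\theta>0$. Otherwise $B\le Cb^3$, and (i) gives $\theta(u(t_s))\ge cb$.

(iii) By (i), $u(t_*)\ge cA$. By (13), $u$ eventually falls below this value. Let $t'>t_*$ be the first downward update, from a level $u^-$ to
$$u^+=(1-\Delta)u^--\pi^*.$$
On $[t_*,t')$ we have $u\ge cA$, and hence $|a|\ge c'A$ by (13). By continuity, $b:=a(t')\ge c'A$. Also $u^+\ge c''A$.

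Put $h=2Z/(\Delta b)$. Then $Bh=O(1)$, so $t'>h$ and $a=b+O(1)$ on $[t'-h,t'+h]$. We claim that
$$u^-\le(1+\Delta)b+O(1).$$
If $u^-$ was set during $[t'-h,t')$, this follows from (11). Otherwise it was held throughout that interval, and integrating (3) gives $(u^--b-O(1))h\le2Z$. This proves the claim, and thus $u^+\le(1-\Delta^2)b+O(1)$.

While $u^+$ is held and $t\le t'+h$, we have $0<w\le(1+\Delta)u^++\pi^*$. By (11),
$$z<0,\qquad\tanh(|z|\alpha/\mu)\le1-\Delta^2+O(1/b).$$
So $z$ is confined to $[-C/b,0]$, while $\dot z\le-\Delta^2b+O(1)$. The level $u^+$ is therefore held for at most $C/b^2$, which is less than $h$ for large $A$. ∎

### C. Switched-threshold strategy

The threshold of [2] equals $\pi$ for $|u|<G$ and $\Delta|u|+\pi^*$ for $|u|\ge G$. We use the single law (11) in both modes, with $(1-\Delta)\bar\pi>\max\{\pi,\pi^*\}$. We do not treat the variant in which the law is also switched. Condition (12) holds, so Lemma 5 applies.

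The opposite gate of [1], [4] produces a bounded threshold. With the law (10) and $\bar\pi\ge\sup\theta$, it falls under Section III-A.

We can now solve Problem 1. The first theorem shows that the fixed threshold pays for the slope of the demand, whereas the other two pay for the square of its amplitude.

**Theorem 1.** Under Assumptions 1 and 2, for $1\le L\le\infty$,
$$\frac1{\tau(L)}\asymp\begin{cases}\Gamma_{n+1}(L)&\text{for the fixed threshold},\\ \Gamma_n(L)^2&\text{for the relative and switched thresholds}.\end{cases}$$
For $L=\infty$, the two sides are finite or infinite together.

*Proof.* The upper bounds on $1/\tau$ follow from Lemmas 3(i), 4 and 5(ii), together with $\Gamma_{n+1}\le C\Gamma_n$.

For the lower bounds, it suffices to treat finite $L$, since $\tau$ is nonincreasing. First, $\tau(1)<\infty$. Indeed, take one follower with $d_n=D$ and all other data zero. Without a second update, $x_n=Dt$, whereas $x_n=z+\bar\alpha_n$ is bounded. We may therefore assume that the relevant $\Gamma_q(L)$ is large.

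Let $\kappa_j$ be the impulse response of $s^qT^j$. In Lemma 3(ii), choose $\varphi_j(t)=\delta\operatorname{sign}\kappa_j(t_*-t)$ on $[0,t_*]$, and $\varphi_j=0$ afterwards. For large $t_*$,
$$a_L^{(q-n)}(t_*)\ge\tfrac\delta2(\Gamma_q(L)-1),\qquad a_L(t)\to0.$$

For the relative and switched thresholds, take $q=n$. Lemma 5(iii) applies with $A\asymp\Gamma_n(L)$ and gives the result.

For the fixed threshold, take $q=n+1$. The function $s^{n+2}T^2$ is proper, so (8) gives
$$|\ddot a_L|\le\delta\big(\|s^{n+2}T^2\|+\|sT\|\Gamma_{n+1}\big)\le C\Gamma_{n+1}.$$
Hence $\dot a_L\ge c\Gamma_{n+1}$ on an interval of constant length. By Lemma 4, $w$ rises by at least $c\Gamma_{n+1}$ on that interval. It varies by at most $2\bar\pi$ between updates. So the interval contains at least $c\Gamma_{n+1}$ updates, and two of them are within $C/\Gamma_{n+1}$ of each other. ∎

We call the tuning *damped* if the outer loop is Hurwitz, $2m_2k_1<1$, and $|T(\mathrm i\omega)|<1$ for all $\omega\ne0$. For $n=2$, we have $T=k_1/(m_2s^2+s+k_1)$ and
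$$|T(\mathrm i\omega)|^{-2}=1+\frac{1-2m_2k_1}{k_1^2}\,\omega^2+\frac{m_2^2}{k_1^2}\,\omega^4.\tag{14}$$
In that case the outer loop is always Hurwitz, and it is damped exactly when $2m_2k_1<1$.

**Theorem 2.** Under Assumptions 1 and 2, the order of $1/\tau(L)$ is given by the following table, where $\rho=2m_2k_1/\sqrt{4m_2k_1-1}$.

| Tuning | Fixed | Relative and switched |
|---|---|---|
| $n\ge3$, damped | $1$ | $1$ |
| $n=2$, $2m_2k_1<1$ | $1$ | $\ln^2(L+1)$ |
| $n=2$, $2m_2k_1=1$ | $L^{3/8}$ | $L^{5/4}$ |
| $n=2$, $2m_2k_1>1$ | $\rho^L$ | $\rho^{2L}$ |

The entries equal to $1$ include $L=\infty$. For any $n$ and any gains, the tuning is damped once all filter constants are sufficiently small.

*Proof.* By Theorem 1, it remains to estimate $\|s^qT^j\|$ for large $j$. The method, including the exponent $1/8$ below, comes from the stability theory of difference schemes [12].

*Damped case.* The recursion for $R_l$ gives $R_l=1+m_ls+O(s^2)$. So (14) holds up to $O(\omega^4)$ for every $n$. Put
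$$\tilde T(\omega)=T(\mathrm i\omega)e^{\mathrm i\omega/k_1},\qquad F_j=\omega^q\tilde T^j.$$
The exponential factor is a time shift and does not change $L^1$ norms. Near zero,
$$e^{-C\omega^2}\le|\tilde T|\le e^{-c\omega^2},\qquad|\tilde T'|\le C|\omega|.$$
Elsewhere, $|\tilde T|$ is bounded away from one and $|\tilde T|+|\tilde T'|\le C(1+|\omega|)^{-n}$. That region contributes exponentially little to $\|F_j\|_2$ and $\|F_j'\|_2$.

With $\lambda=j^{-1/2}$, we obtain $\|F_j\|_2\le C\lambda^{q+1/2}$ and $\|F_j'\|_2\le C\lambda^{q-1/2}$. Lemma 2(i) gives $\|s^qT^j\|\le C\lambda^q$. Conversely, $\|s^qT^j\|\ge|F_j(\lambda)|\ge c\lambda^q$. Thus $\|s^qT^j\|\asymp j^{-q/2}$. Summation gives $\Gamma_2\asymp\ln(L+1)$, and $\Gamma_q(\infty)<\infty$ for $q\ge3$.

*Case $n=2$, $2m_2k_1=1$.* Near zero, $e^{-C\omega^4}\le|\tilde T|\le e^{-c\omega^4}$ and $|\tilde T'|\le C\omega^2$. With $\lambda=j^{-1/4}$, we obtain $\|F_j\|_2\le C\lambda^{q+1/2}$ and $\|F_j'\|_2\le C\lambda^{q-3/2}$. Hence $\|s^qT^j\|\le C\lambda^{q-1/2}$.

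For the converse, the phase of $T(\mathrm i\omega)$ is
$$\psi(\omega)=-\omega/k_1-\omega^3/(6k_1^3)+O(\omega^5),$$
so $|\psi''|\ge c\lambda$ on $[\lambda,2\lambda]$. Fix a nonzero smooth $\chi\ge0$ supported in $[1,2]$, and put
$$\beta(t)=\int\chi(\omega/\lambda)\,e^{-\mathrm ij\psi(\omega)-\mathrm i\omega t}\,d\omega.$$
Lemma 2(ii) gives $\|\beta\|_\infty\le C(j\lambda)^{-1/2}=C\lambda^{3/2}$. On the other hand, the impulse response $\kappa_j$ of $s^qT^j$ satisfies
$$\Big|\int\kappa_j\beta\,dt\Big|=\int\chi(\omega/\lambda)\,\omega^q|T(\mathrm i\omega)|^j\,d\omega\ge c\lambda^{q+1}.$$
Therefore $\|s^qT^j\|\asymp j^{1/8-q/4}$. This gives $\Gamma_2\asymp L^{5/8}$ and $\Gamma_3\asymp L^{3/8}$.

*Case $n=2$, $2m_2k_1>1$.* By (14), $|T(\mathrm i\omega)|$ has maximum $\rho>1$, attained at two nondegenerate points $\pm\omega_0\ne0$. The derivative $\psi'$ of the phase is even. Redefine $\tilde T=\rho^{-1}T(\mathrm i\omega)e^{-\mathrm i\psi'(\omega_0)\omega}$.

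Near $\pm\omega_0$, we have $|\tilde T|\le e^{-c(\omega\mp\omega_0)^2}$ and $|\tilde T'|\le C|\omega\mp\omega_0|$. Hence $\|F_j\|_2\|F_j'\|_2\le C$. Lemma 2(i) and evaluation at $\omega_0$ give $\|s^qT^j\|\asymp\rho^j$, so $\Gamma_q\asymp\rho^L$.

*Small filter constants.* Let $m=\max_lm_l$ and $\Pi_l=\prod_{j=l}^n(1+m_js)$. In this paragraph, constants are independent of the $m_l$. On $\operatorname{Re}s\ge0$ we have $|\Pi_l^{-1}-1|\le nm|s|$. Hence $R_{l+1}=\Pi_{l+1}(1+O(m))$ implies
$$k_l+sR_{l+1}=\Pi_{l+1}(s+k_l)(1+O(m)),$$
uniformly on that half-plane. Backward induction from $R_n=\Pi_n$ proves this identity down to $l=1$.

For small $m$, the function $k_1+sR_2$ thus has no zero with $\operatorname{Re}s\ge0$. By the relations preceding (6), an eigenmode with such an eigenvalue has $y=0$, and then all its states vanish. So the outer loop is Hurwitz. The identity also gives $|T(\mathrm i\omega)|<1$ for $|\omega|\ge1$.

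On $|\omega|\le1$, the value $R_2(\mathrm i\omega)$ is smooth in $(\omega,m_2,\dots,m_n)$ and equals one when $\omega=0$ or $m=0$. Hence $R_2(\mathrm i\omega)=1+O(m|\omega|)$, and
$$|k_1+\mathrm i\omega R_2(\mathrm i\omega)|^2=k_1^2+\omega^2(1+O(m)).$$
This exceeds $k_1^2$ for $\omega\ne0$ and small $m$. ∎

The uniform dwell time in the second row does not come from uniformly bounded signals. Taking $\varphi_j\equiv\delta$ in (8) gives a tracking error that tends to $\delta(L-1)$. The demand can reach order $\ln L$, and by (3) so can the input.

The next theorem shows that the loss in the second row also affects the long-run number of updates.

**Theorem 3.** Let $n=2$ and $2m_2k_1<1$, and suppose that Assumptions 1 and 2 hold. The fixed threshold has $\nu(\infty)<\infty$. The relative and switched thresholds have $\nu(L)\le C\ln(L+1)$. If also $D>\pi^*$, then for large $L$ they satisfy
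$$\nu(L)\ge c\,\frac{\sqrt{\ln L}}{\ln\ln L}\quad\text{for every }\Delta,\qquad\nu(L)\ge c\,\frac{\ln L}{(\ln\ln L)^4}\quad\text{for almost every }\Delta.$$

*Proof.* The first claim follows from $\tau(\infty)>0$. Throughout the rest of the proof, $|\dot a|\le C$, because $\Gamma_3(\infty)<\infty$.

*Upper bound.* By Lemma 5(ii), each update is followed by an update-free interval of length at most one on which $\int(1+a^2)\ge c$. So there are at most $C\int_0^{t+1}(1+a^2)$ updates in $[0,t]$.

By (9), $a_i=O(1)+\sum_{j=2}^Ls^2T^jg_j$ with $|g_j|\le C$. By causality, we may truncate the $g_j$ to $[0,t+1]$. Equation (14) gives
$$\sum_{j\ge2}j\,\omega^4|T(\mathrm i\omega)|^{2j}\le\frac{2\omega^4}{(|T(\mathrm i\omega)|^{-2}-1)^2}\le C.$$
The Cauchy–Schwarz inequality and Plancherel's theorem then give
$$\Big\|\sum_{j=2}^Ls^2T^jg_j\Big\|_2^2\le C\sum_{j=2}^L\frac{\|g_j\|_2^2}{j}\le C(t+1)\ln(L+1).$$

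*A demand that is often large.* Put $J=\lfloor\log_4L\rfloor-1$, and choose rationally independent $\omega_l\in[2^{-l},2^{1-l}]$ for $1\le l\le J$. By (14),
$$\sum_{4^l\le j<4^{l+1}}\omega_l^2|T(\mathrm i\omega_l)|^j\ge c.$$
For $j$ in this range, let $\varphi_j$ be a sinusoid of frequency $\omega_l$, and let the remaining $\varphi_j$ vanish. Choose the phases and amplitudes so that each range contributes $\sigma\cos\omega_lt$ to the steady state of $a_L$ in (8). Here $\sigma>0$ is independent of $l$ and $L$.

Put $b_0=\sigma\sqrt J$, $\epsilon=2\mu\ln b_0/b_0$ and $h=3\epsilon/(D-\pi^*)$. We modify the perturbations of the last follower only. Set $d_{L,1}=0$, and let $d=d_{L,2}$ alternate between $\pi^*$ and $D$ every $h$ time units. Since $v_L=z_L$ is bounded, for large $t$,
$$a_L(t)=\sigma\sum_{l=1}^J\cos\omega_lt+O(1).$$
By Weyl's equidistribution theorem, the sum is distributed in time as a sum of cosines with independent uniform phases. By the central limit theorem, the set $E=\{t:b_0\le a_L(t)\le3b_0\}$ has lower density at least $c$ for large $L$.

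*Confinement of $z$.* Fix $t\in E$, and put $b=a_L(t)$ and $t_0=2Z/(\Delta\pi^*)$. On $[t,t+t_0+1]$, we have $a=b+O(1)$. Lemma 5(i) and (13) give $z<0$ and $u\asymp b_0$ there. In particular, $\alpha\ge a\ge b_0/2$.

Whenever $z\le-\epsilon$, we have $\tanh(|z|\alpha/\mu)\ge1-2b_0^{-2}$. As $L\to\infty$, this gives
$$u\ge\frac{w-\pi^*}{1+\Delta}\ge a-\frac{\pi^*}{1+\Delta}-o(1),\qquad\dot z\ge\frac{\Delta\pi^*}2.$$
Hence $-\epsilon\le z<0$ throughout $I=[t+t_0,t+t_0+1]$.

*Counting updates.* Let $M$ updates divide $I$ into pieces. A piece longer than $3h$ contains an interval $[t'-h,t'+h]$ centered at a switching time of $d$. On it, (3) gives
$$|z(t'+h)-2z(t')+z(t'-h)|\ge(D-\pi^*)h-Ch^2>2\epsilon,$$
which contradicts the confinement. So each piece has length at most $3h$, and $M\ge cb_0/\ln b_0$.

If the level $u$ of a piece is farther from $b$ than a large constant, then $\dot z$ has constant sign and $|\dot z|\ge|u-b|/2$. Every piece therefore has length at most $C\epsilon/(1+|u-b|)$, and
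$$1\le C\epsilon\sum_{\text{pieces}}\frac1{1+|u-b|}.\tag{15}$$

Each update in $I$ multiplies $u+\pi^*/\Delta$ by $1+\Delta$ or $1-\Delta$. Put $\vartheta=\ln(1+\Delta)/|\ln(1-\Delta)|$. By the Borel–Cantelli lemma, almost every real $\vartheta$ satisfies
$$\operatorname{dist}(j\vartheta,\mathbb Z)\ge\frac{c}{j\ln^2(j+1)}\quad\text{for all }j\ge1,$$
with $c$ depending on $\vartheta$. Since $\vartheta$ is a nonconstant analytic function of $\Delta$, this holds for almost every $\Delta$.

For such $\Delta$, the levels in $I$ are pairwise separated by $\eta=cb_0/(M\ln^2(M+1))$. They lie within $Cb_0$ of $b$, so the sum in (15) is at most $2+C\eta^{-1}\ln b_0$. It follows that $\eta\le C\ln^2b_0/b_0$, and hence $M\ge cb_0^2/\ln^4b_0$.

Finally, integrate these counts over $t\in E$. Each update is counted for a set of $t$ of measure at most one. Since $b_0^2\asymp\ln L$, both lower bounds follow. ∎

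The fixed-threshold bound holds for all admissible data. Thus, on a long path with the perturbation signals just constructed, the relative strategy triggers arbitrarily many times more often than the fixed one. The same is true of the switched strategy.

Our last theorem shows that replacing (11) by another compensator does not restore the dwell time.

**Theorem 4.** Let $n=2$ and $2m_2k_1<1$, and suppose that Assumption 1 holds. Let $\theta$ be positive and locally bounded, with $\theta(u)\to\infty$ as $|u|\to\infty$. Let a continuous signal $w$ be generated from $(a,z)$ by any causal rule with the following property. There is a constant $Z'<D$ such that, for $z(0)=0$, $d=0$ and every bounded Lipschitz demand, the loop (3)–(4) has a global solution with $|z|\le Z'$. Then $\tau(L)\to0$ as $L\to\infty$.

*Proof.* The construction in Lemma 3(ii) applies with $Z'$ in place of $Z_0$. As in Theorem 1, it gives $a_L(t_*)\ge c\ln L$, while $|\dot a_L|\le B:=\delta\Gamma_3(\infty)$. Integrating (3) over $[t_*,t_*+1]$ shows that $u$ reaches $c\ln L-B-2Z'$.

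The initial input does not depend on $L$. Let $t'$ be the first update that reaches this value, and let $u^-$ be the preceding level. Then $u^-+\theta(u^-)\to\infty$. Local boundedness of $\theta$ forces $|u^-|\to\infty$, and so $\theta(u^-)\to\infty$.

Let $h$ be the minimum of $1$ and the two inter-event times adjacent to $t'$. By (3),
$$4Z'\ge|z(t'+h)-2z(t')+z(t'-h)|\ge\theta(u^-)h-Bh^2.$$
Thus $h\le(4Z'+B)/\theta(u^-)\to0$. ∎

## IV. Illustrative Example

We evaluate the theorems at the design parameters of [2], under Assumption 1. This is a calculation and not a simulation. In our notation,
$$n=2,\quad k_1=k_2=100.5,\quad m_2=0.005,\quad\mu=5.4,\quad\bar\pi=4,\quad\pi=2.5,\quad\pi^*=2,\quad\Delta=0.245.$$
Condition (12) holds for both the relative and the switched threshold, since $2.5<0.755\cdot4$. Also $Z_0\approx0.173$, so any $D\ge0.18$ satisfies Assumption 2.

Here $2m_2k_1=1.005$. The tuning lies just inside the last row of Theorem 2, so none of the three strategies has a graph-independent dwell time. The exponential growth is slow, with $\rho\approx1+1.24\times10^{-5}$.

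Reducing the filter constant to $m_2=0.004$ gives $2m_2k_1=0.804$. The fixed threshold then has a dwell time valid on every directed graph. So does the opposite gate with the law (10), because for $G=6$ its threshold is at most $3.47<\bar\pi$.

The relative threshold and the switched threshold of [2] still have worst-case inter-event times of order $1/\ln^2L$. For $D>2$, their worst-case long-run rates diverge as well. These are statements about large depths, and they are consistent with the ranking observed for four followers.

## V. Conclusion

We determined how network depth limits the inter-event times of the three threshold strategies under filtered state-feedback backstepping with bounded uncertainties. Fixed thresholds are governed by the slope of the demand. Relative thresholds are governed by the square of its amplitude. For damped second-order followers, the slope stays bounded over all graphs while the amplitude grows logarithmically, so a threshold that tends to infinity loses the uniform dwell time. For damped followers of higher order, both quantities stay bounded.

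The analysis does not cover observers, neural adaptation or unbounded nonlinearities. The lower bounds on triggering for $D\le Z_0$, and the exact order of $\nu(L)$, also remain open.

## References

[1] L. Xing, C. Wen, Z. Liu, H. Su and J. Cai, "Event-triggered adaptive control for a class of uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 62, no. 4, 2017.

[2] Z. Wang, Y. Gao, A. I. Rikos, N. Pang and Y. Ji, "Fixed-relative-switched threshold strategies for consensus tracking control of nonlinear multiagent systems," arXiv:2411.19571.

[3] D. Swaroop, J. K. Hedrick, P. P. Yip and J. C. Gerdes, "Dynamic surface control for a class of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 45, no. 10, 2000.

[4] Z. Wang, Y. Zhang, C. Zhao and H. Yu, "Adaptive event-triggered formation control of autonomous vehicles," arXiv:2506.06746.

[5] V. S. Dolk, J. Ploeg and W. P. M. H. Heemels, "Event-triggered control for string-stable vehicle platooning," *IEEE Trans. Intell. Transp. Syst.*, vol. 18, no. 12, 2017.

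[6] J. Berneburg and C. Nowzari, "Robust dynamic event-triggered coordination with a designable minimum interevent time," *IEEE Trans. Autom. Control*, vol. 66, no. 8, 2021.

[7] Y. Liu, X. Li and S. Li, "Distributed observers with dynamic event-triggered communication," arXiv:2604.10596.

[8] D. Meister, F. Aurzada, M. A. Lifshits and F. Allgöwer, "Analysis of time- versus event-triggered consensus for a single-integrator multi-agent system," arXiv:2206.08862.

[9] A. Anta and P. Tabuada, "To sample or not to sample: Self-triggered control for nonlinear systems," *IEEE Trans. Autom. Control*, vol. 55, no. 9, 2010.

[10] B. Besselink and K. H. Johansson, "String stability and a delay-based spacing policy for vehicle platoons subject to disturbances," arXiv:1702.01031.

[11] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858.

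[12] P. Brenner, V. Thomée and L. B. Wahlbin, *Besov Spaces and Applications to Difference Methods for Initial Value Problems*, Lecture Notes in Mathematics 434, Springer, 1975.

[13] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993, Ch. VIII.
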